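# A Sharp Memory Threshold for Innovations Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An innovations autoencoder transforms a stationary time series causally into i.i.d. noise, and transforms the noise causally back into the series. Methods that learn such an autoencoder assume that one exists. We determine how much memory this assumption tolerates. Let $\gamma_k$ bound the influence, in total variation, of observations more than $k$ steps old on the next one. If $\sum_n\prod_{k<n}(1-\gamma_k)=\infty$, every process with atomless conditional laws has an exact innovations autoencoder. If the sum is finite and $\gamma_k=O(k^{-3/4})$, there is a process on which all innovations autoencoders have error bounded away from zero. Its conditional densities can be arbitrarily close to uniform, and its past and future can share arbitrarily little information. For $\gamma_k=c/k$ the threshold is exactly $c=1$. We also show that linear vector ARMA processes with mildly regular noise densities have exact autoencoders, which settles the open non-minimum-phase case, and that a polynomial moving average of order one can have none.

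## 1 INTRODUCTION

Forecasting, monitoring and control all require decisions to be made from a time series as it arrives. These tasks simplify when the series can be replaced by its *innovations*: an i.i.d. sequence that, at every time, carries exactly the information in the observations so far. For purely nondeterministic Gaussian processes, linear prediction errors have this property. Wiener (1958), with Kallianpur, proposed a nonlinear analogue, in which a causal encoder and a causal decoder link the series to uniform noise. Wang and Tong (2022) learn this pair with neural networks. Their *innovations autoencoder* and its variants have been applied to anomaly detection and probabilistic forecasting (Wang et al., 2023; Tong and Wang, 2025).

The guarantees for these methods assume that the representation exists. It need not, even if the remote past is trivial (Rosenblatt, 1959, 2009). Vershik (1995) gave an abstract coupling criterion for a related property, *standardness*, which does not ask for time-invariant maps. Hoffman and Rudolph (2002) gave a time-invariant criterion for uniform finite-to-one endomorphisms.

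The known conditions that can be checked on a model concern the decay of its memory $\gamma_k$, and go back to a coupling of Harris (1955). Bressaud et al. (2006) proved standardness for binary processes with summable memory. Ceillier (2012) reached $\gamma_k=1/k$ for binary processes and $1/(2k)$ for finite alphabets. Ceillier and Leuridan (2017) treated general state spaces under an averaged summability condition. To our knowledge, no matching converse was known. There was room for much better conditions, because positive kernels on finite alphabets have a unique, Bernoulli stationary law as soon as $\sum_k\gamma_k^2<\infty$ (Johansson and Öberg, 2003; Johansson et al., 2012). Basic models were also undecided: Wang et al. (2023) record that existence is unknown for a non-minimum-phase linear moving average.

We show that Harris's condition is the threshold for innovations (Theorems 1 and 2). The main contribution is the converse. We construct a nearly i.i.d. process in which each discrepancy between two runs causes a later one, however the runs are coupled online. We then answer the question on linear moving averages positively, in any dimension (Theorem 3), and show that the answer is negative for polynomial ones (Theorem 4).

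## 2 MODEL DEFINITION

### 2.1 Innovations Autoencoder

Let $X=(X_t)_{t\in\mathbb Z}$ be stationary with values in $\mathbb R^d$. Write $P(\cdot\mid\xi)$ for the conditional law of $X_t$ given $X_{<t}=\xi$. We call $X$ *atomless* if this law almost surely has no atoms.

An *encoder* is a measurable map $G$ such that
$$\nu_t=G(X_{\le t})$$
is uniform on $[0,1]$ and independent of $X_{<t}$. The sequence $\nu$ is then i.i.d. Encoders exist exactly when $X$ is atomless. In the scalar case, the conditional distribution function evaluated at $X_t$ is one (Rosenblatt, 1959).

A *decoder* is a measurable map $H$, with output $\hat X_t=H(\nu_{\le t})$. We say that $X$ *has innovations* if $\hat X_t=X_t$ almost surely for some pair $(G,H)$. With $\mathsf d(x,x')=\min(1,|x-x'|)$, the *irreducible error* is
$$e(X)=\inf_{G,H}\ \mathbb E\,\mathsf d(X_0,\hat X_0).$$
Thus $e(X)>0$ excludes both exact autoencoders and arbitrarily accurate ones.

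### 2.2 Memory Profile

Let $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. A *profile* is a sequence $1>\gamma_0\ge\gamma_1\ge\dots\ge0$. We use the following assumption.

**A1.** For some version of $P$, we have $\mathrm{TV}(P(\cdot\mid\xi),P(\cdot\mid\xi'))\le\gamma_k$ whenever the pasts $\xi,\xi'$ agree in their $k$ most recent values.

The *Harris sum* of the profile is
$$\mathcal H(\gamma)=\sum_{n\ge0}\ \prod_{k<n}(1-\gamma_k).$$

### 2.3 Co-adapted Couplings

Let $X,X'$ be two copies of the process on one probability space, and let $\mathcal F_t=\sigma(X_{\le t},X'_{\le t})$. We call the coupling *co-adapted* if:

- $X_{\le0}$ and $X'_{\le0}$ are independent;
- for $t\ge1$, given $\mathcal F_{t-1}$, the laws of $X_t$ and $X'_t$ are $P(\cdot\mid X_{<t})$ and $P(\cdot\mid X'_{<t})$.

Two tools connect these couplings to autoencoders. An accurate autoencoder yields a co-adapted coupling whose copies become close (Lemma 1). A co-adapted coupling whose copies merge yields an exact autoencoder (Lemma 2). Both adapt ideas of Vershik (1995) and Hoffman and Rudolph (2002), and both are proved in Supplementary Material E.

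## 3 EXISTENCE AND NONEXISTENCE

We give two results for general processes and two for moving averages.

### 3.1 Memory Below the Threshold

The first result is proved in Supplementary Material A.

**Theorem 1.** *Suppose that:*

1. *$X$ is stationary and atomless, and satisfies A1.*
2. *$\mathcal H(\gamma)=\infty$.*

*Then $X$ has innovations.*

The encoder and decoder are time-invariant and use no external randomness. No densities are required, and the factor of two in the earlier condition for general finite alphabets disappears.

### 3.2 Memory Above the Threshold

Our main result shows that the second assumption cannot be weakened, even for processes that are nearly i.i.d. It is proved in Supplementary Material B.

**Theorem 2.** *Suppose that:*

1. *$\gamma$ is a profile with $\gamma_k=O(k^{-3/4})$.*
2. *$\mathcal H(\gamma)<\infty$.*

*Then, for every $\eta>0$, there is a stationary process $X$ on $[0,1]$ such that:*

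- *(a) $X$ satisfies A1, and all its one-step conditional densities lie in $[1-\eta,1+\eta]$;*
- *(b) $X$ is $\beta$-mixing, and the mutual information $I(X_{\le0};X_{\ge1})$ is at most $\eta$;*
- *(c) $e(X)>0$.*

Here $\beta$-mixing means that the expected total variation between the law of $X_{>n}$ given $X_{\le0}$ and the law of $X_{>n}$ tends to zero.

The first assumption is mild. If $\liminf k\gamma_k>1$, the theorem applies to the smaller profile $\min(\gamma_k,c/k)$ for some $c>1$. Hence, whenever $k\gamma_k$ has a limit in $[0,\infty]$, the profile guarantees innovations for all atomless $\beta$-mixing processes if and only if $\mathcal H(\gamma)=\infty$.

In the construction, the next symbol is, with a small probability, a hash of the last $k$ symbols. The seed of the hash belongs to the process and is also hashed. A coupling that alters a seed to force a collision therefore creates a new discrepancy.

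### 3.3 Linear Moving Averages

Moving averages need not satisfy A1, because different pasts can give conditional laws with disjoint supports. We treat them separately. Let $B$ be the lag operator. The next result is proved in Supplementary Material C.

**Theorem 3.** *Suppose that:*

1. *The $\varepsilon_t\in\mathbb R^d$ are i.i.d. and integrable, with a density $f$ satisfying $\int|f(x+u)-f(x)|\,dx\le C|u|^\alpha$ for some $\alpha\in(0,1]$.*
2. *$\Phi,\Theta$ are real $d\times d$ matrix polynomials, $\det\Phi(z)\ne0$ for $|z|\le1$, and $\det\Theta(0)\neq0$.*

*Then $X=\Phi(B)^{-1}\Theta(B)\varepsilon$ has innovations.*

The zeros of $\det\Theta$ may lie inside, on or outside the unit circle. The regularity condition holds for every density of bounded variation. When there are zeros inside the circle, the innovations are in general not the driving noise $\varepsilon$.

### 3.4 Polynomial Moving Averages

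Linearity cannot be dropped from Theorem 3. The last result is proved in Supplementary Material D.

**Theorem 4.** *Suppose that:*

1. *The $\varepsilon_t=(a_t,b_t)$ are i.i.d. uniform on $[0,1]^2$.*
2. *The map $\varphi:[0,1]^2\to[-1,1]^4$ is continuous and injective.*
3. *For some $r\in(0,1)$, $|\varphi(p)-\varphi(p')|_\infty\ge10^{10}|p-p'|_\infty$ whenever $|p-p'|_\infty\le r$.*

*Then the moving average*
$$X_t=\Big(a_{t-1},\ b_{t-1},\ a_t+\sum_{j=1}^4\varphi_j(\varepsilon_{t-1})\,b_t^{\,j}\Big)$$
*is atomless and has $e(X)>0$. Moreover, $\varphi$ can be chosen polynomial.*

The process discloses $\varepsilon_t$ in two stages. At time $t$ it reveals a curve containing the point, and at time $t+1$ it reveals the point. The shape of the curve depends sensitively on the previous point, so small discrepancies grow. Disclosure in stages also underlies a nonstationary example of Tsirelson over growing finite alphabets, presented by Ceillier and Leuridan (2014).

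## 4 EXAMPLES

**Critical profiles.** If $\gamma_k=c/k$ for large $k$, the terms of the Harris sum have order $n^{-c}$. If $\gamma_k=1/k+c/(k\log k)$, they have order $1/(n\log^c n)$. In both families, innovations are guaranteed exactly when $c\le1$.

**A non-minimum-phase process.** Let $X_t=\varepsilon_t+2\varepsilon_{t-1}$ with uniform noise. The causal inverse of this filter is unstable. Nevertheless, $X$ has an exact autoencoder by Theorem 3.

**Generation and reconstruction.** A *weak* innovations representation only asks that $\hat X$ have the law of $X$ (Wang et al., 2023). The process of Theorem 4 has one, since it is atomless and is a causal function of i.i.d. noise. It can be generated exactly, but it cannot be reconstructed from the output of any encoder.

## 5 DISCUSSION

Theorems 2 and 4 hold for all measurable encoders and decoders, so more data or larger networks cannot remove the error. Their proofs also allow the decoder to read the entire latent sequence, including its future. The obstruction is the requirement that $\nu_t$ be independent of the observed past.

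The results have limits. The existence proofs use Baire's theorem and give only measurable maps, whereas the convergence theorem of Wang and Tong (2022) also assumes uniform continuity of the decoder. The error bounds are positive, but we have not tried to make them large. The conditional laws in Theorem 4 are singular in $\mathbb R^3$, unlike those in Theorem 2. Finally, Theorem 2 uses countably many symbols, and we do not determine the critical constant for a fixed finite alphabet.

## 6 CONCLUSION

For regularly decaying memory, divergence of the Harris sum is exactly the condition that guarantees an innovations autoencoder. Beyond it, neither nearly uniform densities nor nearly independent past and future suffice. Linear moving averages with regular noise have innovations regardless of phase, while a polynomial moving average of order one can have irreducible reconstruction error.

## References

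- N. Alon, O. Goldreich, J. Håstad and R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3.
- X. Bressaud, R. Fernández and A. Galves (1999). Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4.
- X. Bressaud, A. Maass, S. Martínez and J. San Martín (2006). Stationary processes whose filtrations are standard. *Ann. Probab.* 34.
- R. Burton and A. Rothstein (1977). Isomorphism theorems in ergodic theory. Technical report, Oregon State University.
- G. Ceillier (2012). Sufficient conditions of standardness for filtrations of stationary processes taking values in a finite space. *Ann. Probab.* 40.
- G. Ceillier and C. Leuridan (2014). Filtrations at the threshold of standardness. *Probab. Theory Related Fields* 158.
- G. Ceillier and C. Leuridan (2017). Sufficient conditions for the filtration of a stationary process to be standard. *Probab. Theory Related Fields* 167.
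- T. E. Harris (1955). On chains of infinite order. *Pacific J. Math.* 5.
- C. Hoffman and D. Rudolph (2002). Uniform endomorphisms which are isomorphic to a Bernoulli shift. *Ann. of Math.* 156.
- A. Johansson and A. Öberg (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Math. Res. Lett.* 10.
- A. Johansson, A. Öberg and M. Pollicott (2012). Unique Bernoulli $g$-measures. *J. Eur. Math. Soc.* 14.
- T. Kailath (1980). *Linear Systems*. Prentice-Hall.
- C. McDiarmid (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
- M. Rosenblatt (1959). Stationary processes as shifts of functions of independent random variables. *J. Math. Mech.* 8.
- M. Rosenblatt (2009). A comment on a conjecture of N. Wiener. *Statist. Probab. Lett.* 79.
- L. Tong and X. Wang (2025). AI foundation model for time series with innovations representation. arXiv:2510.01560.
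- A. M. Vershik (1995). Theory of decreasing sequences of measurable partitions. *St. Petersburg Math. J.* 6.
- X. Wang and L. Tong (2022). Innovations autoencoder and its application in one-class anomalous sequence detection. *J. Mach. Learn. Res.* 23.
- X. Wang, M. Lee, Q. Zhao and L. Tong (2023). Non-parametric probabilistic time series forecasting via innovations representation. arXiv:2306.03782.
- N. Wiener (1958). *Nonlinear Problems in Random Theory*. MIT Press.

# Supplementary Materials

## A Proof of Theorem 1

We use the coupling argument of Harris (1955), in the form given by Bressaud et al. (1999). Start from independent pasts and couple each step maximally. Put $L_0=0$. For $t\ge1$, put $L_t=L_{t-1}+1$ if $X_t=X'_t$, and $L_t=0$ otherwise. By A1,
$$\mathbb P(L_{t+1}=L_t+1\mid\mathcal F_t)\ge1-\gamma_{L_t}.$$

Let $L^*$ be the Markov chain started at $0$ that moves from $k$ to $k+1$ with probability $1-\gamma_k$, and otherwise to $0$. Since $\gamma$ is nonincreasing, we can arrange inductively that $L_t^*\le L_t$. The mean return time of $L^*$ to $0$ is $\mathcal H(\gamma)=\infty$, so this state is null recurrent or transient. Hence
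$$\mathbb P(X_t\ne X'_t)\le\mathbb P(L_t^*=0)\to0,$$
and Lemma 2 applies. ∎

## B Proof of Theorem 2

Constants $C$ depend only on $\gamma$ in Steps 1 and 2. In Steps 3 and 4 they may also depend on the integer $K$ chosen below.

***Step 1 (construction).*** Put $w_k=\gamma_{k-1}-\gamma_k$, so that $\sum_{k>n}w_k=\gamma_n$. Summing over dyadic ranges gives
$$\sum_{k>n}w_kk^{2/3}\le Cn^{-1/12}.\tag{1}$$
Let $b_k=\lceil\frac13\log_2k\rceil$ and $m_k=\lceil3\log_2k\rceil$. Fix a large $K$ such that $\gamma_K\le1/2$ and $2m_{t^2}\le t$ for all $t\ge K$. A *level* is an integer $k>K$ with $w_k>0$.

A *symbol* is a pair $y=(s,v)$. Here $s\in\{0,1\}$ is a *seed bit*, and $v$ is either $*$ or a pair $(k,j)$ with $k$ a level and $0\le j<2^{b_k}$. Define a probability $\pi$ on the values of $v$ by $\pi(k,j)=w_kk^{1/3}$, giving the remaining mass to $*$. By (1), the remaining mass is positive for large $K$.

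Number the symbols injectively by
$$\iota(s,*)=s,\qquad\iota(s,(k,j))=s+2(k^2+j),$$
and let $|y|$ be the number of binary digits of $\iota(y)$.

For each level $k$ we define a hash $h_k$ of the last $k$ symbols, using the powering construction of Alon et al. (1992):

- Concatenate the lowest $k$ binary digits of the numbers of these symbols into $u\in\{0,1\}^{k^2}$.
- Read the last $2m_k$ seed bits as two elements $x,z$ of the field $\mathbb F_{2^{m_k}}$, in a fixed basis over $\mathbb F_2$.
- Let $h_k$ be the integer whose digits are the first $b_k$ coordinates of $z\sum_{i=0}^{k^2-1}u_ix^i$.

For two pasts with the same $(x,z)$, whether $h_k=h'_k$ depends only on $(x,z)$ and on $u-u'$ modulo 2. Suppose that $u-u'\ne0$ is fixed and $(x,z)$ is uniform. The difference polynomial has fewer than $k^2$ roots, and away from them its product with $z$ is uniform. Therefore
$$\mathbb P(h_k=h'_k)\le k^22^{-m_k}+2^{-b_k}\le2k^{-1/3}.\tag{2}$$

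Given the past, the next symbol $Y_t=(S_t,V_t)$ has independent components. The bit $S_t$ is fair, and
$$V_t\sim(1-\gamma_K)\,\pi+\sum_{\text{levels }k}w_k\,\delta_{(k,h_k)}.\tag{3}$$
The density of (3) with respect to $\pi$ lies in $[1-\gamma_K,\,1+K^{-1/3}]$. Different levels use different symbols, so the total variation between the laws (3) for two pasts equals
$$\sum_{\text{levels }k}w_k\,\mathbf 1\{h_k\ne h'_k\}.\tag{4}$$
This is at most $\gamma_n$ if the pasts share their last $n$ symbols.

The Markov chain of pasts is therefore Feller. Started from a constant past, its laws are tight by the density bound. The Krylov–Bogolyubov theorem gives a stationary process $Y$ with these conditional laws.

Partition $[0,1)$ into intervals, one of length $\pi(v)/2$ for each symbol $(s,v)$. Given $Y$, draw the $X_t$ independently, each uniform on the interval of $Y_t$. Then $Y_t$ is a function of $X_t$, and (a) holds for large $K$.

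***Step 2 (past and future).*** Suppose that two pasts share their last $n$ symbols. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, their one-step laws have divergence at most
$$\sum_{\text{levels }k>n}\frac{2w_k^2}{(1-\gamma_K)\,w_kk^{1/3}}\le4\sum_{k>\max(n,K)}w_kk^{-1/3}.$$
Let $P^\xi$ be the law of the whole future given the past $\xi$. Summing over $n\ge0$ by the chain rule gives, for all $\xi,\xi'$,
$$\mathrm{KL}(P^\xi\,\|\,P^{\xi'})\le4\sum_{k>K}w_kk^{2/3}\le CK^{-1/12}.$$
Take $K$ so large that this is at most $\min(\eta,1/8)$. By convexity, the same bound holds for $\mathrm{KL}(P^\xi\|\mu)$, where $\mu$ is the law of $X_{\ge1}$. This proves the bound on mutual information.

Let $A$ be an event in $\bigcap_n\sigma(X_{>n})$. Pinsker's inequality gives $|\mathbb P(A\mid X_{\le t})-\mathbb P(A)|\le1/4$ for all $t$. The conditional probability tends to $\mathbf 1_A$, so $\mathbb P(A)\in\{0,1\}$. By backward martingale convergence, the density $dP^\xi/d\mu$ conditioned on $X_{>n}$ tends to $1$ in $L^1(\mu)$. Hence $X$ is $\beta$-mixing, and (b) holds.

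***Step 3 (runs of agreement have finite mean).*** Fix any co-adapted coupling. Consider a nonnegative time at which the symbols differ. Relabel that time as $0$ and condition on $\mathcal F_0$. Put
$$l=\max(|Y_0|,|Y'_0|),\qquad t_0=\max(K,l),\qquad T=\min\{t\ge1:Y_t\ne Y'_t\}.$$

Let $t\ge t_0$, and let $k$ be a level with $t<k\le t^2$. On $\{T>t\}$, consider the two level-$k$ hashes used at time $t+1$. Their seeds coincide, since $2m_k\le t$. Their windows contain time $0$, and $k\ge l$, so $u-u'\ne0$. The symbols at times $1,\dots,t$ cancel, so $u-u'$ is determined by $\mathcal F_0$. Thus, on $\{T>t\}$,
$$\tau_t=\sum_{\text{levels }k\in(t,t^2]}w_k\,\mathbf 1\{h_k\ne h'_k\}$$
equals a fixed function of the last $2m_{t^2}$ bits among $S_1,\dots,S_t$. We regard $\tau_t$ as this function.

By (4), on $\{T>t\}$ and for either bit $s$,
$$\mathbb P(Y_{t+1}=Y'_{t+1},\ S_{t+1}=s\mid\mathcal F_t)\le\tfrac12(1-\tau_t).$$
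For $t<t_0$ the same probability is at most $1/2$. Iterating and summing over seed sequences gives, for $n\ge t_0$,
$$\mathbb P(T>n\mid\mathcal F_0)\le\mathbb E_S\,e^{-F},\qquad F=\sum_{t_0\le t<n}\tau_t,\tag{5}$$
where $\mathbb E_S$ averages over independent fair bits.

By (2),
$$\mathbb E_S\tau_t\ge(1-2t^{-1/3})(\gamma_t-\gamma_{t^2})\ge\gamma_t-Ct^{-13/12}.$$
The bit $S_i$ affects $O(\log(i+1))$ of the $\tau_t$. All of them have $t\ge i$, and so take values in $[0,\gamma_i]$. Changing $S_i$ therefore changes $F$ by at most $c_i=C\gamma_i\log(i+1)$, and $\sum_ic_i^2<\infty$. The bounded-differences inequality (McDiarmid, 1989) states that
$$\mathbb E_Se^{-F}\le\exp\Big(-\mathbb E_SF+\tfrac18\sum_ic_i^2\Big).$$
With $\Gamma_n=\sum_{k<n}\gamma_k$, inequality (5) becomes
$$\mathbb P(T>n\mid\mathcal F_0)\le C\,e^{\Gamma_{t_0}-\Gamma_n}.$$

Since $\sum_k\gamma_k^2<\infty$, we have $e^{-\Gamma_n}\le C\prod_{k<n}(1-\gamma_k)$. Also $\Gamma_n\le Cn^{1/4}$. Summing over $n$ and using $\mathcal H(\gamma)<\infty$ yields
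$$\mathbb E[T\mid\mathcal F_0]\le R(l):=C\exp(Cl^{1/4}).\tag{6}$$
The constants do not depend on the coupling, the time or the two pasts.

***Step 4 (disagreements have positive frequency).*** By (1) and the density bound, $\mathbb P(|Y_0|>l)\le C2^{-l/24}$. Hence $M=2\,\mathbb E R(|Y_0|)^2$ is finite.

Return to the original time labels, and let $T_s$ be the time from $s$ to the next disagreement. The event $\{Y_0\ne Y'_0\}$ has probability at least $1/2$, because $S_0,S'_0$ are independent fair bits. On this event,
$$\sum_{s=0}^{n-1}\mathbf 1\{Y_s\ne Y'_s\}\,T_s\ge n.$$
Taking expectations, and using (6) and Cauchy–Schwarz,
$$\frac n2\le\sum_{s=0}^{n-1}\sqrt{M\,\mathbb P(Y_s\ne Y'_s)}.$$
Thus $\limsup_s\mathbb P(Y_s\ne Y'_s)\ge1/(4M)$.

Choose $r\in(0,1)$ so that $X_0$ lies within $r$ of an endpoint of its interval with probability at most $1/(8M)$. Every co-adapted coupling then satisfies $\limsup_s\mathbb E\,\mathsf d(X_s,X'_s)\ge r/(8M)$. Lemma 1 gives (c). ∎

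## C Proof of Theorem 3

***Step 1 (removing the invertible factors).*** We may replace $X$ by any jointly stationary process that generates the same $\sigma$-fields $\sigma(X_{\le t})$. In particular, we may take $\Phi=I$.

We use two facts about nonsingular real square matrix polynomials (Kailath, 1980, Section 6.3). Call such a matrix *unimodular* if its inverse is polynomial.

- There is a factorization $\Theta=UDV$ with $U,V$ unimodular and $D$ diagonal.
- Left multiplication by a suitable unimodular matrix makes any such matrix *row reduced*. This means that the leading coefficient vectors of its rows are linearly independent.

Write $D=D_1D_2$ with real diagonal factors, where the entries of $D_1$ have their zeros in $|z|\ge1$ and those of $D_2$ have theirs in $|z|<1$. Choose a unimodular $U'$ such that $\Psi=U'D_2V$ is row reduced, and put $Y=\Psi(B)\varepsilon$.

Unimodular filters preserve the $\sigma$-fields of the past. So does each scalar factor $1-\lambda B$ of $D_1$, where $|\lambda|\le1$. Indeed, let $R$ be stationary, integrable and finitely dependent, and let $\tilde R=(1-\lambda B)R$. Then
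$$\sum_{j<n}\lambda^j\tilde R_{t-j}=R_t-\lambda^nR_{t-n}.$$
By truncation and Chebyshev's inequality, the Cesàro means of $\lambda^nR_{t-n}$ converge in $L^1$ to a constant. So $R_t$ is a function of $\tilde R_{\le t}$.

It therefore suffices to treat $Y$. Let $q_i$ be the degree of row $i$ of $\Psi$, and let $q=\max(1,q_1,\dots,q_d)$. Then $Y_{\le0}$ is independent of $Y_{>q}$. Since $\Psi(0)$ is invertible, $Y$ has one-step conditional densities. By Lemmas 2 and 3, it remains to show that the coefficients $\delta_k$ of Lemma 3 are summable.

***Step 2 (a stable backward recursion).*** Delay the coordinates by setting $\bar Y^i_t=Y^i_{t-(q-q_i)}$. Then $\bar Y=\bar\Psi(B)\varepsilon$, where $\bar\Psi$ has degree $q$ and an invertible leading coefficient. All zeros of $\det\bar\Psi$ lie in $|z|<1$.

Put $Z_t=(\varepsilon_t,\dots,\varepsilon_{t-q+1})$. Solving for $\varepsilon_{t-q}$ gives
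$$Z_{t-1}=AZ_t+J\bar Y_t\tag{7}$$
for constant matrices $A,J$. The eigenvalues of the companion matrix $A$ are the zeros of $\det\bar\Psi$, so $\|A^n\|\le C\rho^n$ for some $\rho<1$.

Let $K_z$ be the law of $\bar Y_{\le0}$ when $Z_0=z$ and the earlier noise is i.i.d. with density $f$. Given $u$, define $(g_s)_{s\le0}$ by $(g_s,\dots,g_{s-q+1})=A^{|s|}u$. By (7), adding $g$ to the noise changes $Z_0$ by $u$ and leaves $\bar Y_{\le0}$ unchanged. Therefore
$$\mathrm{TV}(K_z,K_{z+u})\le\sum_{s\le-q}\int|f(x+g_s)-f(x)|\,dx\le C|u|^\alpha.\tag{8}$$

***Step 3 (forgetting).*** By (7), $\hat Z=Z_0-A^kZ_k$ is a function of $\bar Y_1,\dots,\bar Y_k$. Given $(Z_0,\varepsilon_{\ge1})$, the law of $\bar Y_{\le0}$ is $K_{Z_0}$. Define a second law $\mathbb P^*$ by drawing $\bar Y_{\le0}$ from $K_{\hat Z}$ instead. By (8),
$$\mathrm{TV}(\mathbb P,\mathbb P^*)\le C\,\mathbb E|A^kZ_k|^\alpha\le C'\rho^{\alpha k}=:\eta_k.$$

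The variables in $Y_{\le k}$ consist of $\bar Y_{\le0}$ and a part of $\bar Y_{\ge1}$. That part contains $\bar Y_1,\dots,\bar Y_k$ and is contained in $Y_{1-q},\dots,Y_k$. Under $\mathbb P^*$, the conditional law of $Y_{k+1}$ given $Y_{\le k}$ is therefore a kernel $\kappa$ that depends only on $Y_{1-q},\dots,Y_k$.

Comparing $\mathbb P$ and $\mathbb P^*$ on $Y_{\le k+1}$ and on $Y_{\le k}$ gives
$$\mathbb E\,\mathrm{TV}\big(P(\cdot\mid Y_{\le k}),\kappa\big)\le2\eta_k.$$
By convexity, the same bound holds for the law of $Y_{k+1}$ given only $Y_{1-q},\dots,Y_k$. Hence $\delta_{k+q}\le4\eta_k$, which is summable. ∎

## D Proof of Theorem 4

Write $F(p,b)=\sum_{j=1}^4\varphi_j(p)b^j$ and $c_t=a_t+F(\varepsilon_{t-1},b_t)$, and let $L=10^{10}$. The variable $a_t$ is independent of $(X_{<t},\varepsilon_{t-1},b_t)$. So $c_t$ has a conditional density given $X_{<t}$, and $X$ is atomless.

***Step 1 (an estimate for polynomials).*** Let $Q$ have degree at most four and a coefficient of modulus $\rho>0$. Let $b$ be uniform on a subset of $[0,1]$ of measure $\ell>0$. We claim that
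$$\mathbb E\log\frac1{|Q(b)|}\le\log\frac1\rho+4\log\frac{6e}\ell.\tag{9}$$

Factor $Q(b)=\kappa\prod_i(b-z_i)$ over $\mathbb C$. Then $\rho\le|\kappa|\prod_i(1+|z_i|)$, so
$$|Q(b)|\ge\rho\prod_i\zeta_i,\qquad\zeta_i=\frac{|b-z_i|}{1+|z_i|}\le1.$$
If $|z_i|\le2$, the event $\zeta_i\le s$ forces $|b-z_i|\le3s$. If $|z_i|>2$, then $\zeta_i>1/3$. In both cases $\mathbb P(\zeta_i\le s)\le6s/\ell$. Integrating gives $\mathbb E\log(1/\zeta_i)\le\log(6e/\ell)$, which proves (9).

***Step 2 (discrepancies grow).*** The observations $X_{\le t}$ generate the same $\sigma$-field as $(\varepsilon_{<t},c_t)$. Given these, $b_t$ is uniform on
$$\{b\in[0,1]:c_t-F(\varepsilon_{t-1},b)\in[0,1]\}.$$
The measure $\ell_t$ of this set is the conditional density of $c_t$ given $\varepsilon_{t-1}$, evaluated at $c_t$. Since $c_t\in[-4,5]$, Jensen's inequality gives $\mathbb E\log(1/\ell_t)\le\log9$.

Fix a co-adapted coupling, and put
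$$\Delta_t=|\varepsilon_t-\varepsilon'_t|_\infty,\qquad\rho_t=|\varphi(\varepsilon_t)-\varphi(\varepsilon'_t)|_\infty.$$
For $t\ge0$, the variable $b_t$ is a coordinate of $X_{t+1}$, so it has the same uniform law given $\mathcal F_t$. The polynomial
$$Q_t(b)=c_t-c'_t-F(\varepsilon_{t-1},b)+F(\varepsilon'_{t-1},b)$$
is $\mathcal F_t$-measurable and has a coefficient of modulus $\rho_{t-1}$. Moreover,
$$Q_t(b_t)=a_t-a'_t+F(\varepsilon'_{t-1},b_t)-F(\varepsilon'_{t-1},b'_t).$$
As $|\partial_bF|\le10$, we get $|Q_t(b_t)|\le11\Delta_t$.

Let $D_t=\mathbb E\log(1/\Delta_t)\ge0$. Independence of the initial pasts gives $D_{-1}<\infty$. If $D_{t-1}<\infty$, then $\rho_{t-1}>0$ almost surely, and (9) gives
$$D_t\le\mathbb E\log\frac1{\rho_{t-1}}+\log L_0,\qquad L_0=11(54e)^4<L.$$

When $\Delta_{t-1}\le r$, we have $\rho_{t-1}\ge L\Delta_{t-1}$. Otherwise, injectivity and compactness give $\rho_{t-1}\ge\rho_*\ge\rho_*\Delta_{t-1}$, for a constant $\rho_*\in(0,1]$ depending only on $\varphi$ and $r$. Hence
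$$D_t\le D_{t-1}-\log\frac L{L_0}+\mathbb P(\Delta_{t-1}>r)\log\frac L{\rho_*}.$$
All $D_t$ are therefore finite. Summing over $t$ and using $D_t\ge0$ gives
$$\limsup_t\mathbb P(\Delta_t>r)\ge\frac{\log(L/L_0)}{\log(L/\rho_*)}>0.$$
This bound does not depend on the coupling. Since $\mathsf d(X_{t+1},X'_{t+1})\ge\Delta_t$, Lemma 1 gives $e(X)>0$.

***Step 3 (a polynomial choice).*** Let $N=10^{11}$ and
$$\psi(x)=\tfrac{1+x}3(\cos Nx,\ \sin Nx),\qquad x\in[0,1].$$
This is a $C^1$ embedding into $(-1,1)^2$ with $|\psi'|_\infty>2L$ everywhere. Its Taylor polynomials converge to it in $C^1$, so one of them, $\tilde\psi$, has the same properties. By uniform continuity of $\tilde\psi'$, the map $\varphi(p)=(\tilde\psi(p_1),\tilde\psi(p_2))$ satisfies assumptions 2 and 3. ∎

## E Lemmas

For an encoder $G$, let $\kappa_G(\cdot\mid\xi,u)$ be the conditional law of $X_0$ given $X_{<0}=\xi$ and $\nu_0=u$.

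**Lemma 1.** *For every encoder and decoder, there is a co-adapted coupling with*
$$\limsup_t\mathbb E\,\mathsf d(X_t,X'_t)\le2\,\mathbb E\,\mathsf d(X_0,\hat X_0).$$

*Proof.* Start from independent pasts. At each time $t\ge1$, draw a fresh uniform $U_t$. Then draw $X_t$ and $X'_t$ independently from $\kappa_G(\cdot\mid X_{<t},U_t)$ and $\kappa_G(\cdot\mid X'_{<t},U_t)$.

Since $\nu_0$ is independent of the past, $\int\kappa_G(\cdot\mid\xi,u)\,du=P(\cdot\mid\xi)$, so the coupling is co-adapted. Both copies have encoder output $U_t$ at every $t\ge1$. The decoder can be approximated in probability by functions of finitely many coordinates, so $\mathbb E\,\mathsf d(\hat X_t,\hat X'_t)\to0$. The triangle inequality finishes the proof. ∎

**Lemma 2.** *If $X$ is atomless and some co-adapted coupling has $\mathbb P(X_t\ne X'_t)\to0$, then $X$ has innovations.*

*Proof.* We use a category argument in the manner of Burton and Rothstein (1977). By a Borel isomorphism, assume that $X_t\in[0,1]$. Let $W_t$ be the conditional distribution function evaluated at $X_t$. This is an encoder, and $X_t=Q(X_{<t},W_t)$ almost surely, where $Q$ is the conditional quantile function.

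The encoders thus form a nonempty closed subset $\mathcal G$ of $L^1(\sigma(X_{\le0}))$. Let $O_\delta$ be the set of encoders for which some continuous $H:[0,1]^{\mathbb N}\to[0,1]$ has $\mathbb E|X_0-H(\nu_{\le0})|<\delta$. This set is open in $\mathcal G$. Any encoder in $\bigcap_nO_{1/n}$ makes $X_0$ measurable with respect to $\nu_{\le0}$. By Baire's theorem, it suffices to show that $O_\delta$ is dense. Fix $G\in\mathcal G$ and $\eta>0$.

***Step 1 (an encoder with external randomness).*** Let $V$ be an i.i.d. uniform sequence independent of $X$, and put $\mathcal E_t=\sigma(X_{\le t},V_{\le t})$. Split $V_t$ into independent pieces: a Bernoulli($p$) mark $M_t$, a sequence $\Xi_t$ with the law of $X_{\le0}$, and two uniform variables.

At each time $s$ with $M_s=1$, restart the given coupling from the pasts $X_{\le s}$ and $\Xi_s$. At later times $t$, up to and including the next mark, draw $X'_t$ from its conditional law in that coupling, given $X_{\le t}$ and the current past $\zeta_{t-1}$ of the second copy. Use the first uniform variable for this draw. The construction is stationary. Given $\mathcal E_{t-1}$, the law of $X'_t$ is $P(\cdot\mid\zeta_{t-1})$, by co-adaptedness.

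Put $G'_t=G(\zeta_{t-1},X'_t)$. Using the second uniform variable, let $R_t$ be the randomized probability integral transform of $X'_t$ under $\kappa_G(\cdot\mid\zeta_{t-1},G'_t)$. Then
$$N_t=(G'_t,R_t,M_t,\Xi_t)$$
has independent components and is independent of $\mathcal E_{t-1}$. The variables $G'_t$ and $R_t$ are uniform. Starting from the last mark, one can compute $X'_t$ from $N_{\le t}$.

Map $N_t$ to a uniform variable $\nu^*_t$ by an isomorphism of probability spaces that preserves the first $b$ binary digits of $G'_t$.

As $p\to0$, the time since the last mark tends to infinity in probability. So $X_{\le0}$ and $(\zeta_{-1},X'_0)$ agree in any fixed number of recent values with probability tending to one. They have the same law, and $G$ is an $L^1$ limit of functions of finitely many coordinates. Hence $\mathbb E|G'_0-G(X_{\le0})|\to0$. For small $p$ and large $b$, we therefore have a continuous $H$ with
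$$\mathbb E|\nu_0^*-G(X_{\le0})|<\eta,\qquad\mathbb E|X_0-H(\nu^*_{\le0})|<\delta.\tag{10}$$

***Step 2 (removing the external randomness).*** Let $V_t^n$ be the fractional part of $nW_t$. Suppose that $\Lambda(x,v)$ is bounded, measurable in $x$ and continuous in $v$. Then, as $n\to\infty$,
$$\mathbb E\Lambda(X_{\le0},V^n_{\le0})\to\mathbb E\Lambda(X_{\le0},V_{\le0}).\tag{11}$$
Indeed, conditionally on any event of positive probability, finitely many of the $W_t$ have a joint density. By the Riemann–Lebesgue lemma, the corresponding $V^n_t$ converge in law to independent uniforms. Approximating $x\mapsto\Lambda(x,\cdot)\in C([0,1]^{\mathbb N})$ by simple functions gives (11).

Fix $\tau>0$. Choose a continuous $[0,1]$-valued $g$ such that $g_t=g(X_{\le t},V_{\le t})$ satisfies $\mathbb E|g_0-\nu_0^*|<\tau$. Put $g_t^n=g(X_{\le t},V^n_{\le t})$, which is a function of $X_{\le t}$ alone.

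For $w$ uniform, let $\lambda_n(\xi,v)$ be the law of
$$g\big((\xi,Q(\xi,w)),\ (v,\ nw\bmod1)\big).$$
Define $\lambda(\xi,v)$ in the same way, with $nw\bmod1$ replaced by an independent uniform variable. Let $\mathcal W$ denote the 1-Wasserstein distance. For each $\xi$, we have $\mathcal W(\lambda_n(\xi,v),\lambda(\xi,v))\to0$ by the argument for (11). The convergence is uniform in $v$, because $g$ is uniformly continuous on a compact space.

The conditional law of $g_0^n$ given $X_{<0}$ is $\lambda_n(X_{<0},V^n_{<0})$. By (11), its expected $\mathcal W$-distance from the uniform law tends to
$$\mathbb E\,\mathcal W\big(\lambda(X_{<0},V_{<0}),\mathrm{Unif}\big)\le\mathbb E|g_0-\nu_0^*|<\tau.$$
The first inequality holds because $\nu_0^*$ is uniform given $\mathcal E_{-1}$.

Let $G^n$ be the conditional rank of $g_0^n$ given $X_{<0}$, with ties broken by $W_0$. Then $G^n\in\mathcal G$. The monotone coupling attains $\mathcal W$, so $\mathbb E|G^n-g_0^n|<\tau$ for large $n$. By (11), we also have
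$$\mathbb E|g_0^n-G|\to\mathbb E|g_0-G|,\qquad\mathbb E|X_0-H(g^n_{\le0})|\to\mathbb E|X_0-H(g_{\le0})|.$$
The inequalities in (10) are strict, and $H$ is uniformly continuous. For small $\tau$ and then large $n$, we conclude that $G^n\in O_\delta$ and $\mathbb E|G^n-G|<\eta$. ∎

The last lemma uses averaged memory coefficients of the kind studied by Ceillier (2012) and Ceillier and Leuridan (2017).

**Lemma 3.** *Suppose that $X_{\le0}$ is independent of $X_{>q}$, that $X$ has one-step conditional densities, and that $\sum_k\delta_k<\infty$, where*
$$\delta_k=\mathbb E\,\mathrm{TV}\big(\mathbb P(X_{k+1}\in\cdot\mid X_{\le k}),\ \mathbb P(X_{k+1}\in\cdot\mid X_1,\dots,X_k)\big).$$
*Then, in some co-adapted coupling, almost surely $X_t=X'_t$ for all large $t$.*

*Proof.* Let $\mu$ be the law of $X_{\ge1}$, and let $P^\xi$ be its law given $X_{\le0}=\xi$. Along a future path $y$, let $\bar p_t$ and $p_t$ be the one-step densities of $\mu$ and $P^\xi$. Define
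$$m(\xi,y)=\prod_{t\ge1}\min(1,p_t/\bar p_t),\qquad\tilde m(\xi,y)=\prod_{t\ge1}\min(1,\bar p_t/p_t).$$
If both products are truncated at $n$, the measures $m\mu$ and $\tilde mP^\xi$ have the same density $\prod_{t\le n}\min(p_t,\bar p_t)$ on the first $n$ coordinates. Letting $n\to\infty$ gives $m(\xi,\cdot)\mu=\tilde m(\xi,\cdot)P^\xi$.

Under the stationary law, $\bar p_t>0$ almost surely and $\mathbb E(1-\bar p_t/p_t)_+=\delta_{t-1}$. Summability gives $\tilde m>0$ almost surely. Thus $P^\xi\ll m(\xi,\cdot)\mu$ for almost every $\xi$.

Put $M(\xi,y)=\mathbb E[m(X_{\le q},y)\mid X_{\le0}=\xi]$. By the independence assumption, the corresponding average of $P^{X_{\le q}}$ is $\mu$. So $\mu\ll M(\xi,\cdot)\mu$, which means that $M(\xi,\cdot)>0$ $\mu$-almost everywhere. Choose $c>0$ such that the set of pasts
$$\mathcal A=\{\xi:\mu(M(\xi,\cdot)\ge c)\ge3/4\}$$
has probability greater than $1/2$.

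Run the two copies independently until both pasts $\xi,\xi'$ lie in $\mathcal A$. Then begin a *trial*: take $q$ independent steps, and afterwards couple each step maximally until a disagreement occurs. Since
$$\min(p_t,p'_t)\ge\bar p_t\min(1,p_t/\bar p_t)\min(1,p'_t/\bar p_t),$$
the trial lasts forever with conditional probability at least
$$\int M(\xi,y)M(\xi',y)\,\mu(dy)\ge c^2/2.$$

After a failed trial, repeat the procedure. Each copy is stationary and ergodic, so its past lies in $\mathcal A$ with frequency greater than $1/2$. Both pasts therefore lie in $\mathcal A$ simultaneously infinitely often, and every wait is finite. Almost surely, some trial lasts forever. ∎
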